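# The Worst Case of Joint Greedy Selection for Heterogeneous Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint greedy selection (JGS) chooses a prescribed number of sensors from each class of a heterogeneous network. Majumder, Pillai, and Mulleti bounded its performance for two classes in terms of the switch time, the iteration at which the first quota is filled. They also bounded the weighted frame potential (WFP) of its output. We determine how far both bounds can be improved. For normalized monotone submodular metrics, we find the exact worst-case ratio for any number of classes, any quotas, and any switch times. It is the value of a linear program, which we solve in closed form for two classes. If the quota $M_1$ is filled first, at iteration $s$, and $M_1/M_2\to0$, the ratio is $\min\{1-1/e,\ s/(s+M_1)\}+o(1)$. For the WFP with positive weights that are constant within each class, we replace the known bound, the arithmetic mean of the optimal and full-network potentials, by their geometric mean. The resulting approximation factor is optimal up to an additive constant. Finally, we show that the worst-case WFP factor over networks of at most $N$ sensors lies between $\sqrt N-3$ and $(1+o(1))\sqrt{2N}$. Two classes suffice for the lower bound.

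## I. Introduction

Monitoring networks often combine a few accurate instruments with many inexpensive ones. When power or bandwidth is limited, only a fixed number of sensors from each class can be active, and these must be chosen to optimize a common metric. A natural method is to add the best available sensor repeatedly and to close each class once its quota is met. Majumder et al. [1] study this method under the name joint greedy selection (JGS).

For a single class and a normalized monotone submodular metric, greedy selection attains a fraction $1-1/e$ of the optimum [2]. With several classes, the constraint is a partition matroid and the guarantee falls to $1/2$ [3], which is tight [3], [4]. The continuous greedy method restores $1-1/e$, at a higher computational cost [5]. Refined bounds for the ordinary greedy method use the curvature of the metric and the smallest quota [6], [7], or the margin by which each greedy choice wins [8].

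The analysis in [1] uses a different quantity, which is observed in every run: the iteration at which a class closes. For two classes with very unequal quotas, the resulting bound approaches $1-1/e$ when this switch occurs at the very end. For earlier switches it drops below $1/2$, and the authors suggest that a sharper argument may improve it. The bound does not cover more than two classes.

A second line of work measures the redundancy of the selected sensors by their frame potential and reduces it by greedy deletion [9], [10]. In [1], a weighted frame potential (WFP) is introduced for heterogeneous networks. JGS is shown to minimize it within a factor $(1+\Gamma)/2$, where $\Gamma$ is the ratio of the full-network potential to the optimal one. The earlier single-class factor of [9] is also linear in $\Gamma$. The bound of Karaca et al. [11] for greedy deletion on matroids gives $(1+\Gamma)/2$ as well, unless the submodularity ratio of the potential is controlled.

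Our contributions are the following.

- For normalized monotone submodular metrics, we determine the largest optimum consistent with the gains and classes observed in a run of JGS. This gives the exact worst-case ratio for all quotas and switch times (Theorem 1), with a closed form for two classes (Theorem 2).
- For the same metrics and any number of classes, we characterize when this ratio equals $1/2$ and when it tends to $1-1/e$ (Theorem 3 and Corollary 1).
- For the WFP with positive class weights, we prove the approximation factors $\sqrt\Gamma$ and $(1+(2N)^{1/4})^2$, where $N$ is the number of sensors (Theorem 4).
- We construct two-class networks, of growing dimension, that match the first factor within an additive $5/2$ and the second within a factor $\sqrt2+o(1)$ (Theorem 5).

Sections II and III define the problem and the algorithm. Section IV treats submodular metrics, Section V treats the WFP, and Section VI concludes. The longer proofs are in the appendices.

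Bold letters denote vectors and matrices, and calligraphic letters denote sets. Matrices carry the Frobenius inner product and norm. We write $(x)_+=\max\{x,0\}$ and take $0^0=1$.

## II. Problem Definition

The sensors $\mathcal N=\{1,\dots,N\}$ are partitioned into classes $\mathcal S_1,\dots,\mathcal S_L$. Class $i$ has a quota $1\le M_i\le|\mathcal S_i|$, and $M=\sum_iM_i$. A set is *feasible* if it contains exactly $M_i$ sensors of each class $i$.

The first problem is to maximize a metric $\mathcal C$ over feasible sets. We call $\mathcal C$ *admissible* if $\mathcal C(\varnothing)=0$ and the gain $\mathcal C(\mathcal T\cup\{j\})-\mathcal C(\mathcal T)$ is non-negative and non-increasing in $\mathcal T$. These are the normalized monotone submodular functions. An example is a *coverage metric*, in which each sensor observes a finite union of intervals and $\mathcal C(\mathcal T)$ is the total length observed by $\mathcal T$. We denote a maximizer by $\mathcal T_{\rm OPT}$.

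The second problem is to minimize, over feasible sets $\mathcal K$, the potential

$$
\mathrm{WFP}(\mathcal K)=\sum_{j,k\in\mathcal K}w_jw_k\frac{|\langle\mathbf a_j,\mathbf a_k\rangle|^2}{\|\mathbf a_j\|^2\|\mathbf a_k\|^2}.
$$

Here $\mathbf a_j\in\mathbb C^K\setminus\{\mathbf 0\}$ is the measurement vector of sensor $j$, or its gradient in a non-linear model. As in [1], the weight $w_j>0$ is determined by the noise level and is therefore constant within each class. We denote a minimizer by $\mathcal K_{\rm OPT}$.

## III. Joint Greedy Selection and Its Switch Times

JGS starts from $\mathcal T_0=\varnothing$. A class is *open* while its quota is unfilled, and a *candidate* is an unselected sensor of an open class. At iteration $t=1,\dots,M$, the algorithm forms $\mathcal T_t$ by adding a candidate of largest gain. Ties are broken arbitrarily.

Let $c_t$ be the gain at iteration $t$, and let $F_t=c_1+\dots+c_t=\mathcal C(\mathcal T_t)$. The candidate set shrinks and individual gains cannot increase, so

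$$
c_1\ge c_2\ge\dots\ge c_M\ge0. \tag{1}
$$

The *switch time* $s_i$ is the iteration at which class $i$ receives its last sensor. We label the classes so that $s_1<\dots<s_L=M$, and put $P_i=M_1+\dots+M_i$. Necessarily $s_i\ge P_i$. Quotas and switch times satisfying these conditions form a *profile*.

Every profile arises from some order of the classes. To see this, put class $i$ at position $s_i$. Then fill the other positions from left to right with $M_1-1$ copies of class 1, $M_2-1$ copies of class 2, and so on.

The *worst-case ratio* $\rho$ of a profile is the infimum of $\mathcal C(\mathcal T_M)/\mathcal C(\mathcal T_{\rm OPT})$. It is taken over all networks, all admissible metrics with a positive optimum, and all runs with that profile.

## IV. The Exact Guarantee for Submodular Metrics

### A. Performance Guarantee

For a profile and a vector $\mathbf c$ satisfying (1), define

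$$
U_t(\mathbf c)=F_{t-1}+\sum_{i=1}^LM_i\,c_{\min\{t,s_i\}},\qquad t=1,\dots,M.
$$

**Theorem 1.** *Fix a profile.*

*(a) For an admissible metric, every run with this profile and gains $\mathbf c$ satisfies $\mathcal C(\mathcal T_{\rm OPT})\le\min_tU_t(\mathbf c)$.*

*(b) Let $\mathbf c$ satisfy (1), and fix any order of classes with this profile. There is a coverage metric on $2M$ sensors, and a run with this order and these gains, for which $\mathcal C(\mathcal T_{\rm OPT})=\min_tU_t(\mathbf c)$.*

*(c) The worst-case ratio is*

$$
\rho=\min\{F_M:\ \mathbf c\text{ satisfies (1) and }U_t(\mathbf c)\ge1\text{ for all }t\}. \tag{2}
$$

*The infimum defining $\rho$ is unchanged if only runs without ties are allowed.*

The proof is in Appendix A. Part (a) is the classical argument of [2], [3], and its two-class inequalities occur within the proof of [1, Theorem 2]. Linear programs over the gains also go back to [2], [3], [6]. The new step is the converse (b), which shows that no further bound can be deduced from the gains and the order of classes.

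For two classes, the program has an explicit solution.

**Theorem 2.** *Let $L=2$ and $s=s_1$. Put $q=(1-1/M_2)^{M-s}$ and*

$$
R_\ell=\Big(1-\frac1M\Big)^{s-\ell}\,\frac{M_1+(M_2-\ell)q}{M},\qquad 1\le\ell\le\min\{s,M_2\}.
$$

*Put $R_0=M_1/(s+M_1)$ if $s\le M_2$, and $R_0=0$ otherwise. Then*

$$
\rho=1-\max_{0\le\ell\le\min\{s,M_2\}}R_\ell .
$$

The proof is in Appendix B. For $\ell\ge1$, the term $R_\ell$ comes from a run whose last $\ell$ gains up to the switch are equal. The term $R_0$ comes from a run that gains nothing after the switch.

### B. Analysis of the Guarantee

For any number of classes, two statistics control $\rho$:

$$
\mu=\min_{i:\,s_i\le M/2}\frac{s_i}{s_i+P_i},\qquad
\Delta=\frac1{M^2}\sum_{i=1}^LM_i(M-s_i).
$$

We set $\mu=1$ if no class has $s_i\le M/2$. The statistic $\mu$ detects classes that fill quickly, however small their quotas. The statistic $\Delta$ is the quota-weighted fraction of the run during which classes are closed.

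**Theorem 3.** *For every profile,*

$$
\min\Big\{\mu,\,1-\frac1e\Big\}-6\Delta\ \le\ \rho\ \le\ \min\Big\{\mu,\ 1-\Big(1-\frac1M\Big)^M-\frac{\Delta^2}8\Big\}. \tag{3}
$$

*Moreover, the classical bound $\rho\ge1/2$ is an equality if and only if $s_i=P_i\le M/2$ for some $i$.*

The proof is in Appendix C.

**Corollary 1.** *Along any sequence of profiles with $M\to\infty$, we have $\rho\to1-1/e$ if and only if $\Delta\to0$ and $\liminf\mu\ge1-1/e$. If $L=2$ and $M_1/M_2\to0$, then, uniformly in $s=s_1$,*

$$
\rho=\min\Big\{1-\frac1e,\ \frac{s}{s+M_1}\Big\}+o(1).
$$

*Proof.* The first claim follows from (3). For the second, $\Delta\le M_1/M\to0$, so (3) gives $\rho=\min\{\mu,1-1/e\}+o(1)$. If $s\le M/2$, then $\mu=s/(s+M_1)$. Otherwise $\mu=1$ and $s/(s+M_1)\ge1-2M_1/M\to1$. ∎

Unequal quotas alone therefore give no improvement over $1/2$, since the ratio is exactly $1/2$ whenever $s=M_1\le M_2$. On the other hand, the switch need not be late. When $M_1\ll M_2$, the guarantee is asymptotically $1-1/e$ as soon as $s\ge(e-1)M_1$, which is a vanishing fraction of the run.

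Table I compares the exact ratio with the earlier bounds. The formula of [1, Theorem 2] should be read with $M_1<M_2$, as it is here; for $M_1=s=5$ and $M_2=2$, it exceeds one.

**Table I.** Guarantees for $M_1=10$ and $M_2=90$, rounded to three decimals.

| Switch time $s$ | 10 | 15 | 20 | 50 | 90 | 99 |
|---|---|---|---|---|---|---|
| [1, Theorem 2] | 0.091 | 0.091 | 0.091 | 0.091 | 0.228 | 0.564 |
| $\max\{1/2,\,1-(1-1/M)^s\}$, from [2], [3] | 0.500 | 0.500 | 0.500 | 0.500 | 0.595 | 0.630 |
| Exact ratio (Theorem 2) | 0.500 | 0.600 | 0.613 | 0.627 | 0.634 | 0.634 |

## V. The Weighted Frame Potential

To minimize the WFP, [1] applies JGS to the admissible metric

$$
\mathrm{WFC}(\mathcal T)=\mathrm{WFP}(\mathcal N)-\mathrm{WFP}(\mathcal N\setminus\mathcal T)
$$

and discards the chosen sensors. Each iteration thus deletes the sensor that lowers the potential most, among the classes that still exceed their quotas. After $n=N-M$ deletions, a feasible set $\mathcal K^*$ remains. Define

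$$
\gamma=\frac{\mathrm{WFP}(\mathcal K^*)}{\mathrm{WFP}(\mathcal K_{\rm OPT})},\qquad
\Gamma=\frac{\mathrm{WFP}(\mathcal N)}{\mathrm{WFP}(\mathcal K_{\rm OPT})}.
$$

### A. Upper Bounds on the Approximation Factor

The bound $\gamma\le(1+\Gamma)/2$ of [1, Theorem 3] uses only submodularity. The WFP is also a squared norm, and this gives stronger bounds.

**Theorem 4.** *For any dimension, classes, and quotas, and any positive weights that are constant within each class, every run satisfies*

$$
\gamma\le\sqrt\Gamma\qquad\text{and}\qquad\gamma\le\Big(1+\big(2(N-M)\big)^{1/4}\Big)^2.
$$

The proof is in Appendix D. The first inequality states that $\mathrm{WFP}(\mathcal K^*)$ is at most the geometric mean of $\mathrm{WFP}(\mathcal N)$ and $\mathrm{WFP}(\mathcal K_{\rm OPT})$.

### B. A Matching Example With Two Classes

**Theorem 5.** *Fix any two distinct positive class weights, with ratio $w<1$, and an integer $m\ge2$. There is a two-class network with $K=M=m+1$ on which every run satisfies*

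$$
\gamma>m-1>\max\Big\{\sqrt\Gamma-\tfrac52,\ \sqrt{wN}-2\Big\}.
$$

*The optimal set is an orthonormal basis, while the output of JGS has rank two.*

*Proof.* Scaling all weights changes neither the run nor the ratios, so we take the weights to be $1$ and $w$. Let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. Put $J=\lfloor(m-1)/w\rfloor+1$, so that $m<1+Jw<m+1$.

- Class 1 has weight $1$ and quota $m$. It contains $m$ copies of $\mathbf e_0$ and one copy of each of $\mathbf e_1,\dots,\mathbf e_m$.
- Class 2 has weight $w$ and quota $1$. It contains $J$ copies of each of $\mathbf e_1,\dots,\mathbf e_m$.

Call the total remaining weight on an axis its *load*. The WFP is the sum of the squared loads. Deleting a sensor of weight $u$ from an axis of load $\Lambda$ gains $2u\Lambda-u^2$, which increases strictly in both variables for $0<u\le\Lambda$.

While some class-1 sensor remains on an axis $\mathbf e_j$ with $j\ge1$, that axis has the maximum load $1+Jw>m$. Such sensors have strictly larger gain than all others. The first $m$ iterations therefore delete exactly these sensors, and class 1 closes. The output consists of $m$ copies of $\mathbf e_0$ and one class-2 sensor. It has rank two and potential $m^2+w^2$.

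The diagonal terms give every feasible set a potential of at least $m+w^2$, with equality exactly when its vectors are orthogonal. Equality is attained by taking $\mathbf e_0,\dots,\mathbf e_{m-1}$ from class 1 and $\mathbf e_m$ from class 2. Hence

$$
\gamma=\frac{m^2+w^2}{m+w^2}>m-1.
$$

Finally,

$$
\Gamma=\frac{m^2+m(1+Jw)^2}{m+w^2}<m+(m+1)^2<\Big(m+\frac32\Big)^2,
$$

and $wN=wm(J+2)\le m(m-1+3w)<(m+1)^2$. ∎

If $w>1-1/m$, then $J=m$ and the network has $(m+1)^2-1$ sensors. Let $\gamma_N$ be the supremum of $\gamma$ over all networks with at most $N\ge9$ sensors. Taking $m=\lfloor\sqrt N\rfloor-1$ and applying Theorem 4, we obtain

$$
\sqrt N-3<\gamma_N\le\big(1+(2N)^{1/4}\big)^2 .
$$

The loss arises because class 1 is pruned to avoid correlation with class-2 sensors that are later discarded. Greedy deletion applied to each class separately retains $m$ orthogonal class-1 sensors on this network, and has factor at most $1+2/m$. Joint selection can thus be worse than independent selection by a factor of order $\sqrt N$, although it performs better in the simulations of [1].

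In this example, the unknown parameter vector cannot be recovered from the sensors that JGS retains. Hence the mean squared error guarantee of [1, Theorem 4] has no counterpart if its bounded-frame hypothesis is simply dropped.

## VI. Conclusion

For normalized monotone submodular metrics, the program (2) is the best guarantee for JGS that can be stated in terms of quotas and switch times. Its extremal instances are coverage metrics, and we do not claim that WFC attains the same ratios. For WFP minimization with class weights, the factor $\sqrt\Gamma$ is optimal up to an additive constant, and the worst-case factor grows as $\Theta(\sqrt N)$. We have confined the leading constant in the latter to $[1,\sqrt2]$ but have not determined it.

## Appendix A: Proof of Theorem 1

*Part (a).* Fix $t$. By monotonicity and submodularity, $\mathcal C(\mathcal T_{\rm OPT})$ is at most $F_{t-1}$ plus the sum of the gains, with respect to $\mathcal T_{t-1}$, of the sensors in $\mathcal T_{\rm OPT}\setminus\mathcal T_{t-1}$.

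Such a sensor of class $i$ was a candidate at iteration $u=\min\{t,s_i\}$. Its gain was then at most $c_u$, and it has not increased since. There are at most $M_i$ such sensors in class $i$, so $\mathcal C(\mathcal T_{\rm OPT})\le U_t$.

*Part (b).* We use sensors $g_1,\dots,g_M$, whose classes follow the prescribed order, and sensors $o_1,\dots,o_M$, of which $M_i$ belong to class $i$. Sensor $g_t$ observes $[F_{t-1},F_t)$.

Let $\tau_j$ be the switch time of the class of $o_j$, and let $U=\min_tU_t$. By (1),

$$
\sum_jc_{\tau_j}\le U\le U_1=Mc_1.
$$

By continuity, there is a $\theta\in[0,c_1]$ for which the lengths $v_j=\max\{\theta,c_{\tau_j}\}$ sum to $U$. Define

$$
b_{j,t}=\big(v_j-\max\{c_t,c_{\tau_j}\}\big)_+\quad(1\le t\le M),\qquad b_{j,M+1}=v_j.
$$

These numbers are non-decreasing in $t$, and $b_{j,1}=0$. We claim that

$$
\sum_jb_{j,t}\le F_{t-1},\qquad 1\le t\le M. \tag{4}
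$$

If $c_t\ge\theta$, every term on the left is zero. If $c_t<\theta$, the positive parts can be dropped. Since $\max\{c_t,c_{\tau_j}\}=c_{\min\{t,\tau_j\}}$, the sum then equals $U-(U_t-F_{t-1})\le F_{t-1}$. This proves (4).

We now allocate intervals to the sensors $o_j$, moving along $[0,\infty)$ from left to right. In round $t=2,\dots,M+1$, each $o_j$ in turn receives the next interval of length $b_{j,t}-b_{j,t-1}$. The resulting regions are disjoint and have lengths $v_j$. By (4), at least $b_{j,t}$ of the region of $o_j$ lies in $[0,F_{t-1})$.

Suppose that $g_1,\dots,g_{t-1}$ have been selected, so that exactly $[0,F_{t-1})$ is covered. Then $g_t$ is a candidate with gain $c_t$, and each later $g_u$ has gain $c_u\le c_t$. If $o_j$ is a candidate, then $t\le\tau_j$, and its gain is at most $v_j-b_{j,t}\le c_t$.

Thus $g_1,\dots,g_M$ is a valid run. The feasible set $\{o_1,\dots,o_M\}$ has value $U$, and it is optimal by (a).

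*Part (c).* Scale any instance so that its optimum is one. By (a), its gains are feasible in (2). Conversely, (b) turns any feasible vector into an instance whose ratio is at most $F_M$. This proves (2).

To remove ties, give $g_t$ an additional private interval of length $\varepsilon(M+1-t)$. It is then the unique best candidate at iteration $t$. The optimum does not decrease, and the greedy value increases by at most $\varepsilon M^2$. Now let $\varepsilon\to0$. ∎

## Appendix B: Proof of Theorem 2

Write $\lambda=1-1/M$. The following lemma holds for any $L$.

**Lemma 1.** *If $s_i+P_i\le M$, then $\rho\le s_i/(s_i+P_i)$.*

*Proof.* Take $c_t=1/(s_i+P_i)$ for $t\le s_i$, and $c_t=0$ afterwards. Then $U_t=(t-1+M)/(s_i+P_i)\ge1$ for $t\le s_i$, and $U_t=1$ for $t>s_i$. ∎

*Lower bound on $\rho$.* Let $\mathbf c$ be feasible in (2), and put $x=c_s$. For $t\le s$, the constraint reads $F_{t-1}+Mc_t\ge1$, so $1-F_t\le\lambda^t$. Each gain up to the switch is at least $x$. Hence

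$$
1-F_s\le\phi(x):=\min_{0\le\ell\le s}\big(\lambda^{s-\ell}-\ell x\big).
$$

For $t\ge s$, put $r_t=1-F_t-M_1x$. For $t>s$, the constraint reads $M_2c_t\ge r_{t-1}$, so $r_t\le(1-1/M_2)r_{t-1}$. Thus $r_M\le qr_s$. Together with $F_M\ge F_s$, this gives

$$
1-F_M\le\min\{\phi(x),\psi(x)\},\qquad\psi(x):=q\phi(x)+(1-q)M_1x. \tag{5}
$$

In the definition of $\phi$, line $\ell$ is at most line $\ell-1$ exactly when $x\ge x_\ell:=\lambda^{s-\ell}/M$. The breakpoints of $\phi$ are therefore $x_1<\dots<x_s=1/M$, and $\phi(x_\ell)=(M-\ell)x_\ell$. The function is constant on $[0,x_1]$ and equals $1-sx$ for $x\ge x_s$.

It follows that the strictly decreasing function $\phi(x)-M_1x$ vanishes at

$$
x^*=\begin{cases}1/(s+M_1),&s\le M_2,\\ x_{M_2},&s>M_2.\end{cases}
$$

For $x\ge x^*$, we have $\phi(x)\le\phi(x^*)=\psi(x^*)$. So (5) gives $1-F_M\le\max_{[0,x^*]}\psi$.

The function $\psi$ is piecewise linear, and it is non-decreasing on $[0,x_1]$. Its maximum on $[0,x^*]$ is therefore attained at $x^*$ or at some $x_\ell$ with $\ell\le\min\{s,M_2\}$. Substitution gives $\psi(x_\ell)=R_\ell$, and $\psi(x^*)=R_0$ when $s\le M_2$. Hence $\rho\ge1-\max_\ell R_\ell$.

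*Attainment.* For $1\le\ell\le\min\{s,M_2\}$, take

$$
c_t=\begin{cases}
\lambda^{t-1}/M,&t\le s-\ell,\\
x_\ell,&s-\ell<t\le s,\\
x_\ell\,(1-\ell/M_2)(1-1/M_2)^{t-s-1},&t>s.
\end{cases}
$$

This vector satisfies (1). We have $U_t=1$ for $t\le s-\ell+1$, and $U_t$ increases from there up to $t=s$. Also $r_s=(M_2-\ell)x_\ell$ and $c_t=r_{t-1}/M_2$ for $t>s$, so the later constraints are equalities.

The vector is thus feasible, and $1-F_M=M_1x_\ell+qr_s=R_\ell$. When $s\le M_2$, Lemma 1 gives $\rho\le1-R_0$. ∎

## Appendix C: Proof of Theorem 3

Again let $\lambda=1-1/M$. Let $p_t=\sum_{i:s_i\le t}M_i$ be the total quota of the classes closed after iteration $t$. Then

$$
p_t\le t,\qquad\sum_{t=0}^{M-1}p_t=\Delta M^2.
$$

The *step vector* of length $j$ consists of $j$ ones followed by zeros. Every $\mathbf c$ satisfying (1) is a combination of step vectors with coefficients $\beta_j=c_j-c_{j+1}\ge0$, where $c_{M+1}=0$.

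*Upper bound in (3).* If $s_i\le M/2$, then $s_i+P_i\le M$. So Lemma 1 gives $\rho\le\mu$.

For the other term, take $c_1=1/M$ and $c_{t+1}=c_t\big(1-1/(M-p_t)\big)$ for $t<M$. Since $U_1=1$ and

$$
U_{t+1}-U_t=c_t-(M-p_t)(c_t-c_{t+1})=0,
$$

this vector is feasible. Moreover,

$$
1-\frac1{M-p_t}\le\lambda-\frac{p_t}{M^2}\le\lambda e^{-p_t/M^2}.
$$

Hence $c_t\le\lambda^{t-1}e^{-h_t}/M$, where $h_t=\sum_{u<t}p_u/M^2\in[0,1/2]$.

We have $h_M=\Delta$ and $h_{M-j}\ge(\Delta-j/M)_+$, so $\sum_th_t\ge M\Delta^2/2$. Using $\lambda^{t-1}\ge1/e$, and $1-e^{-h}\ge3h/4$ on $[0,1/2]$, we get

$$
1-\lambda^M-F_M\ge\frac1M\sum_{t=1}^M\lambda^{t-1}(1-e^{-h_t})\ge\frac{3\Delta^2}{8e}\ge\frac{\Delta^2}8.
$$

*Lower bound in (3).* Put $\nu=\min\{\mu,1-1/e\}$ and $\kappa=1/\nu-1>1/2$. Let $\mathbf c$ be feasible in (2). We may assume that $F_M<\nu$.

Call class $i$ *early* if $s_i\le M/2$. Let $P$ be the total quota of the early classes. Then $P\le M/2$ and $P\le2\Delta M$, so $k=2P$ satisfies $k\le\min\{M,4\Delta M\}$. We claim that

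$$
A:=\sum_{i\text{ early}}M_ic_{s_i}\le\kappa F_k. \tag{6}
$$

By linearity, it suffices to check the step vector of length $j$. For this vector, $A$ is either zero or equal to $P_i$ for some early class with $s_i\le j$. The definition of $\mu$ gives $P_i\le\kappa s_i\le\kappa j$, and also $P_i\le P\le\kappa k$. Thus $A\le\kappa\min\{j,k\}$, which proves (6).

A class that is not early has $c_{s_i}\le F_M/s_i\le2/M$. In the constraint $U_t\ge1$, we separate the open classes, the closed early classes, and the other closed classes. This gives

$$
1\le F_{t-1}+Mc_t+A+2p_{t-1}/M.
$$

With $r_t=1-A-F_t$, it follows that $r_t\le\lambda r_{t-1}+2p_{t-1}/M^2$. Therefore $r_M\le\lambda^{M-k}r_k+2\Delta$.

By (6), $r_k\ge1-F_k/\nu$, and the right-hand side lies in $(0,1]$. Also,

$$
1-\lambda^{M-k}\ge1-\lambda^M-k/M\ge\nu-4\Delta.
$$

Consequently,

$$
F_M=F_k+r_k-r_M\ge F_k+(\nu-4\Delta)(1-F_k/\nu)-2\Delta\ge\nu-6\Delta.
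$$

*Equality with $1/2$.* Every feasible vector satisfies

$$
1\le U_M\le F_M+\sum_jp_j\beta_j\le F_M+\sum_jj\beta_j=2F_M.
$$

Suppose that $F_M=1/2$. Then $p_j=j$ whenever $\beta_j>0$. Let $j$ be the least index with $\beta_j>0$. Then $jc_1\le F_M=1/2$, while $Mc_1=U_1\ge1$. Hence $j\le M/2$.

For the last class $i$ with $s_i\le j$, we have $j=p_j=P_i\le s_i\le j$. Thus $s_i=P_i\le M/2$. The converse follows from Lemma 1. ∎

## Appendix D: Proof of Theorem 4

Put $\mathbf V_j=w_j\mathbf a_j\mathbf a_j^H/\|\mathbf a_j\|^2$ and $\mathbf V(\mathcal K)=\sum_{j\in\mathcal K}\mathbf V_j$. Then

$$
\mathrm{WFP}(\mathcal K)=\|\mathbf V(\mathcal K)\|^2,\qquad\|\mathbf V_j\|=w_j,\qquad\langle\mathbf V_j,\mathbf V_k\rangle\ge0.
$$

Write $\mathbf G=\mathbf V(\mathcal K^*)$ and $\mathbf O=\mathbf V(\mathcal K_{\rm OPT})$. We may assume that $n\ge1$.

Number the deleted sensors $1,\dots,n$ in order of deletion. Just before iteration $t$, the remaining set is $\mathcal R_t=\mathcal K^*\cup\{t,\dots,n\}$, and deleting $j\in\mathcal R_t$ gains $2\langle\mathbf V_j,\mathbf V(\mathcal R_t)\rangle-w_j^2$. The realized gains $c_t$ are positive and, as in (1), non-increasing.

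*First bound.* We pair optimal and greedy sensors and apply the Cauchy–Schwarz inequality. A similar device is used for forward greedy load balancing in [12].

Choose a class-preserving bijection $\pi:\mathcal K_{\rm OPT}\to\mathcal K^*$ that fixes the common sensors, and let $\mathcal D=\mathcal K_{\rm OPT}\setminus\mathcal K^*$. Define

$$
x_j=\langle\mathbf V_{\pi(j)},\mathbf G\rangle>0,\quad z_j=\langle\mathbf V_j,\mathbf G\rangle\quad(j\in\mathcal K_{\rm OPT}),
\qquad
y_j=\sum_{u=j}^n\langle\mathbf V_j,\mathbf V_u\rangle\quad(j\in\mathcal D).
$$

If $j\notin\mathcal D$, then $x_j=z_j$. If $j\in\mathcal D$, then $\pi(j)$ was a candidate when $j$ was deleted, and the two sensors have equal weight. Therefore

$$
x_j\le\langle\mathbf V_{\pi(j)},\mathbf V(\mathcal R_j)\rangle\le\langle\mathbf V_j,\mathbf V(\mathcal R_j)\rangle=y_j+z_j. \tag{7}
$$

In both cases, $x_j\le\langle\mathbf V_j,\mathbf V(\mathcal N)\rangle$. Summing over $j$ gives

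$$
\|\mathbf G\|^2\le\langle\mathbf O,\mathbf V(\mathcal N)\rangle\le\|\mathbf O\|\,\|\mathbf V(\mathcal N)\|,
$$

which is $\gamma\le\sqrt\Gamma$.

*Second bound.* The next lemma shows that optimal sensors can be deleted at large gains only if the run is long.

**Lemma 2.** $\displaystyle\sum_{j\in\mathcal D}\frac{y_j}{\sqrt{y_j+z_j}}\le\sqrt{2n}\,\|\mathbf O\|$.

*Proof.* Define the $n\times n$ matrix $\mathbf Q$ by

$$
Q_{tu}=\frac{\langle\mathbf V_t,\mathbf V_u\rangle}{c_{\min\{t,u\}}}.
$$

Let $\delta_1=1/c_1$, and let $\delta_k=1/c_k-1/c_{k-1}\ge0$ for $k\ge2$. Every real vector $\boldsymbol\xi$ satisfies

$$
\boldsymbol\xi^T\mathbf Q\boldsymbol\xi=\sum_{k=1}^n\delta_k\Big\|\sum_{t=k}^n\xi_t\mathbf V_t\Big\|^2,
$$

so $\mathbf Q$ is positive semidefinite. For the all-ones vector, the formula for the gains gives

$$
\mathbf 1^T\mathbf Q\mathbf 1=\sum_{t=1}^n\frac{w_t^2+2\sum_{u=t+1}^n\langle\mathbf V_t,\mathbf V_u\rangle}{c_t}
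=\sum_{t=1}^n\frac{c_t-2\langle\mathbf V_t,\mathbf G\rangle}{c_t}\le n.
$$

Now take $\xi_j=\sqrt{c_j}$ for $j\in\mathcal D$, and $\xi_j=0$ otherwise. Since $\sqrt{c_tc_u}\le c_{\min\{t,u\}}$ and all inner products are non-negative,

$$
\boldsymbol\xi^T\mathbf Q\boldsymbol\xi\le\|\mathbf V(\mathcal D)\|^2\le\|\mathbf O\|^2.
$$

Keeping only the entries $Q_{ju}$ with $u\ge j$, and then applying the Cauchy–Schwarz inequality for $\mathbf Q$, we obtain

$$
\sum_{j\in\mathcal D}\frac{y_j}{\sqrt{c_j}}\le\boldsymbol\xi^T\mathbf Q\mathbf 1\le\sqrt n\,\|\mathbf O\|.
$$

The lemma follows because $c_j\le2(y_j+z_j)$. ∎

Put $d_j=(x_j-z_j)_+$ for $j\in\mathcal K_{\rm OPT}$. If $d_j>0$, then $j\in\mathcal D$ and $d_j+z_j=x_j$, and (7) gives $d_j\le y_j$. The map $y\mapsto y/\sqrt{y+z_j}$ is increasing, so Lemma 2 yields

$$
\sum_j\frac{d_j}{\sqrt{x_j}}\le\sqrt{2n}\,\|\mathbf O\|.
$$

Next, $d_j\le x_j\le w_j\|\mathbf G\|$ and $\sum_{j\in\mathcal K_{\rm OPT}}w_j^2\le\|\mathbf O\|^2$. Hence

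$$
\sum_jd_jx_j\le\|\mathbf G\|^2\|\mathbf O\|^2.
$$

By Hölder's inequality,

$$
\Big(\sum_jd_j\Big)^3\le\Big(\sum_j\frac{d_j}{\sqrt{x_j}}\Big)^2\sum_jd_jx_j\le2n\,\|\mathbf O\|^4\|\mathbf G\|^2.
$$

On the other hand,

$$
\sum_jd_j\ge\|\mathbf G\|^2-\langle\mathbf O,\mathbf G\rangle\ge\|\mathbf G\|\big(\|\mathbf G\|-\|\mathbf O\|\big).
$$

With $r=\|\mathbf G\|/\|\mathbf O\|=\sqrt\gamma\ge1$, the last two displays give $(r-1)^4\le r(r-1)^3\le2n$. Thus $\sqrt\gamma\le1+(2n)^{1/4}$. ∎
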